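# MISTAKE LOWER BOUNDS FOR PERCEPTRON ALGORITHMS THAT STORE MOMENTS OF ANY FIXED ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order Perceptron algorithm predicts from the first two moments of the signed examples it has misclassified. We ask what can be gained by storing more moments, or by using them differently. We consider deterministic learners and data in the unit ball of $\mathbb R^n$ that are separable with margin $\gamma$, with the dimension $n$ and the order $r$ of the moments fixed as $\gamma\to0$. For $n\ge3$ and every $r$, any prediction rule given by a fixed formula (precisely, definable in an o-minimal structure) makes $\Omega(1/\gamma)$ mistakes in the worst case, however its parameters are tuned. Order two already attains this rate: squaring the inverse matrix of the second-order Perceptron, with a suitable regularization parameter, gives at most $8n/\gamma$ mistakes. For linear-threshold learners whose weights are arbitrary Borel functions of the moments, we prove a lower bound $\Omega(\gamma^{-1+\varepsilon})$ when $r=2$ and $n>(11/\varepsilon)^{15}$, and a lower bound $\Omega(\gamma^{-(2n-2)/(3n+1)})$ for every $r$ and $n\ge2$. Unrestricted learners need only $O(n\log(2/\gamma))$ mistakes.

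**Key words.** Perceptron algorithm, mistake bounds, lower bounds, additive statistics

**AMS subject classifications.** 68Q32, 68Q17, 03C64

## 1. Introduction.

Many on-line classifiers summarize the past by running sums. The Perceptron algorithm adds up the signed instances on which it has erred, and makes at most $1/\gamma^2$ mistakes on data in the unit ball with margin $\gamma$ [14]. The second-order Perceptron of Cesa-Bianchi, Conconi, and Gentile [2] also adds up their outer products. In fixed dimension, this lowers the bound to order $\gamma^{-1}\log(2/\gamma)$.

It is tempting to continue with third and fourth moments, since much room for improvement remains. Cutting-plane methods make $O(n\log(2/\gamma))$ mistakes in dimension $n$. The ellipsoid method makes $O(n^2\log(2/\gamma))$ mistakes while storing only a vector and a matrix (see [10]). One might hope to approach these rates as the order of the moments increases.

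In this paper we show that, for prediction rules given by a fixed formula, progress in the dependence on $\gamma$ ends at order two. In every dimension $n\ge3$ and at every fixed order, such a rule makes $\Omega(1/\gamma)$ mistakes. A small change to the prediction rule of [2] achieves $O(1/\gamma)$. Within this class, therefore, the second-order bound can be improved by exactly its logarithmic factor.

We then allow the weight vector to be any Borel function of the moments, which are stored with infinite precision. Such a learner can try to use the low-order digits of its sums as memory. At order two, the optimal exponent of $1/\gamma$ still tends to $1$ as the dimension grows. At higher orders we prove a weaker lower bound on the exponent, which tends to $2/3$. This still excludes a logarithmic mistake bound at every fixed order.

Earlier lower bounds for Perceptron-like methods restrict the learner in other ways. They confine its weights to the span of the instances [8], or assume rotation invariance [13], and they use high dimension. Memory lower bounds for convex optimization [11, 12] count bits and concern subquadratic memory. Foster, Rakhlin, and Sridharan [5] show how to construct algorithms from additive statistics when a regret bound can be expressed through them. We know of no earlier lower bound polynomial in $1/\gamma$ that holds, in fixed dimension, for all rules based on moments of order two or more.

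Our upper bound is related to recent work on on-line inverse optimization, where the regret corresponds to the sum of the margins of the misclassified examples. Sakaue [15] bounds this regret by $O(n\log T)$ over $T$ rounds using the second-order Perceptron. Cai et al. [1] obtain $O(n)$, and Gupta et al. [7] obtain $O(\sqrt n)$, with updates that depend on the current state. The idea of removing the logarithm through a trace potential appears in [1]. What is new in our upper bound is that the updates of [2] are left unchanged.

## 2. Second-order Perceptron and squared-inverse Perceptron.

In trial $t$ the learner receives $x_t\in\mathbb R^n$ with $\|x_t\|\le1$, predicts its label, and then observes $y_t\in\{-1,+1\}$. If the $k$th mistake occurs in trial $t$, we write $z_k=y_tx_t$. For a parameter $a>0$, let

$$v_k=\sum_{i\le k}z_i,\qquad M_k=\sum_{i\le k}z_iz_i^\top,\qquad A_k=aI+M_k .$$

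A sequence is *$\gamma$-separable* if some unit vector $u$ satisfies $y_tu^\top x_t\ge\gamma$ for all $t$.

The second-order Perceptron makes the same predictions as the weight vector $A_k^{-1}v_k$. Let $m$ be its number of mistakes and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $M_m$. The analysis in [2, Appendix A] gives

$$(u^\top v_m)^2\le (a+u^\top M_mu)\sum_{i=1}^n\ln(1+\lambda_i/a).$$

On a $\gamma$-separable sequence, both $u^\top M_mu$ and $\gamma m$ are at most $u^\top v_m$. Taking $a=n$ yields $m=O((n/\gamma)\log(2/\gamma))$; compare [15].

The algorithm in Figure 2.1 applies the inverse matrix twice. It also takes $O(n^2)$ time per trial, by the Sherman–Morrison formula. We use the convention $\mathrm{SGN}(0)=1$.

> **Parameter:** $a>0$.
> **Initialization:** $v=0$, $A=aI$.
> **For** $t=1,2,\dots$:
> 1. receive $x_t$ and predict $\mathrm{SGN}(x_t^\top A^{-2}v)$;
> 2. receive $y_t$;
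> 3. after a mistake, add $y_tx_t$ to $v$ and $x_tx_t^\top$ to $A$.

FIG. 2.1. *The squared-inverse Perceptron algorithm.*

Let $D_\gamma(u;\mathcal S)=\sum_t\max\{0,\gamma-y_tu^\top x_t\}$ be the hinge loss of $u$ on a sequence $\mathcal S$. Appendix A proves the following bound.

**THEOREM 2.1.** *Run the algorithm of Figure 2.1 with $a\ge16n$ on a finite sequence $\mathcal S$ in the unit ball. Let $m$ be its number of mistakes, and let $n_a=\sum_i\lambda_i/(a+\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $M_m$. For every $\gamma>0$ and every unit vector $u$,*

$$m\le\frac{D_\gamma(u;\mathcal S)}{\gamma}+\frac{4\,\|A_mu\|}{3\gamma}\sqrt{\frac{n_a}{a}} .$$

*If $a=16n$ and $\mathcal S$ is $\gamma$-separable, then $m\le\min\{8n/\gamma,\;4/\gamma^2\}$.*

The first bound contains the effective dimension $n_a$ in place of a log-determinant. It does not dominate the bound of [2], because $\|A_mu\|^2/a\ge u^\top A_mu$. The second bound is the benchmark for our lower bounds.

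**Learning model and notation.** Let $\phi:\mathbb R^n\to\mathbb R^q$ list all monomials of degrees $1,\dots,r$. After $k$ mistakes, the *state* is

$$s_k=\sum_{i\le k}\phi(z_i).$$

A *learner of order $r$* predicts the label of $x$ by $h(k,s_k,x)$, where $h$ is a Borel function with values in $\{-1,+1\}$. It is a *linear-threshold learner* if $h(k,s,x)=\mathrm{SGN}(w(k,s)^\top x)$ for a Borel map $w$. We denote by $m(\gamma)$ the supremum of its number of mistakes over $\gamma$-separable sequences in the unit ball.

The basic, adaptive, and pseudoinverse algorithms of [2] all have order two. Methods whose updates depend on the current state are outside the model. These include the ellipsoid method, AROW [3], and the higher-order Perceptron of [6], which multiplies matrices.

One mistake can always be forced when $\gamma\le1$. Hence it suffices to prove bounds of the form $m(\gamma)\ge c\gamma^{-\kappa}$ for small $\gamma$. Unless stated otherwise, $d=n-1$, and our targets are proportional to $(1,\theta)$ with $\theta\in\mathbb R^d$ and $\|\theta\|\le1$. The inequality $(1,\theta)^\top z\ge2\gamma$ then guarantees margin $\gamma$. The constants $c$ and $C$ may change from line to line, but never depend on $\gamma$.

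Section 3 treats rules given by a formula, and section 4 treats arbitrary linear-threshold rules. Section 5 lists the remaining gaps. The longer proofs are in the appendices.

## 3. The lower bound, basic form.

A structure on the real field is *o-minimal* if every subset of $\mathbb R$ defined in it by a first-order formula is a finite union of points and intervals [4]. We fix such a structure and call its sets and functions *definable*.

The real field with exponentiation is o-minimal [18]. Its definable functions include everything computed by a fixed finite number of arithmetic operations, comparisons, exponentials, and logarithms. They also include pseudoinverses, eigenvalues, and minimizers of polynomial objectives with definable tie-breaking. Thus all three algorithms of [2] are definable, and so is the minimizer of any ridge-regularized polynomial loss on past mistakes. The floor function is not definable.

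**THEOREM 3.1.** *Fix $n\ge3$ and $r\ge1$. Let $h(\alpha,k,s,x)\in\{-1,+1\}$ be jointly definable in the real variables $\alpha,k,s,x$, where $\alpha$ is a finite vector of tuning parameters. There is $c>0$, depending only on $n$, $r$, and $h$, such that for every $\alpha$ and every $\gamma\in(0,1]$, the order-$r$ learner $h(\alpha,\cdot,\cdot,\cdot)$ satisfies*

$$m(\gamma)\ge c/\gamma .$$

*If $n\ge5$, this holds even when all instances must have norm exactly $1$.*

Three features of the statement deserve comment.

First, $\alpha$ may depend on $\gamma$, and the predictions need not be linear. The last assertion shows that normalizing the instances does not help.

Second, every trial of our hard sequences is a mistake. The lower bounds of this paper therefore also apply to learners that know the trial number, or that store the moments of all signed examples.

Third, some restriction on the order is necessary. The moments of order at most $m$ determine a multiset of $m$ points, by Newton's identities applied to each linear projection. Hence order $O(n\log(2/\gamma))$ suffices to simulate a cutting-plane method.

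### 3.1. Analysis.

All our adversaries in fixed dimension begin with a *warm-up* of $q$ mistakes. It adds noise of constant size to every stored moment.

**LEMMA 3.2.** *For $n\ge2$ and $r\ge1$ there are constants $C_0,\gamma_0>0$ with the following property. Against any learner of order $r$, a randomized adversary can force mistakes in the first $q$ trials and then select $\theta$, with $\|\theta\|\le1$, so that $(1,\theta)^\top z_i\ge2\gamma_0$ for all $i\le q$. Moreover, there is an event $G$ of probability at least $1/2$ such that*

$$\Pr\bigl(G\text{ and }(s_q,\theta)\in E\bigr)\le C_0\operatorname{vol}(E)$$

*for every Borel set $E\subseteq\mathbb R^q\times\mathbb R^d$.*

The lemma is proved in Appendix B. To see its use, suppose that the current classifier misses the target by a constant angle. Then it misclassifies an example of margin $\gamma$ and norm $O(\gamma)$, and this example moves the state by only $O(\gamma)$. Appendix C shows that a definable rule remains inaccurate throughout a neighborhood of constant radius around some outcome of the warm-up. Leaving that neighborhood takes $\Omega(1/\gamma)$ mistakes.

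### 3.2. The dependence on the dimension.

Call a linear-threshold learner of order two *equivariant* if $w(k,Ov,OMO^\top)=O\,w(k,v,M)$ for every orthogonal matrix $O$. The algorithm of Figure 2.1 has this property. For such learners, a bound $C(n)/\gamma$ valid for all $\gamma$ requires $C(n)\ge n/32$.

**PROPOSITION 3.3.** *For $n\ge2$, every equivariant learner satisfies $m(1/n)\ge n^2/32$.*

*Proof.* Let $z$ be a unit eigenvector of $M$ orthogonal to $v$. The reflection $I-2zz^\top$ preserves the state, so $w^\top z=0$. The example $(-z,-1)$ is then a mistake.

Fix a unit vector $u$. We maintain a subspace $F$ that is orthogonal to $v$ and contained in an eigenspace of $M$, starting from $F=\mathbb R^n$. Let $P_F$ be the projection onto $F$, and suppose that $j=\dim F\ge n/2$ and $\|P_Fu\|^2\ge1/2$. Then $F$ has an orthonormal basis $f_1,\dots,f_j$ with $u^\top f_i=1/n$ for $i<j$ and $u^\top f_j\ge1/n$. The examples $(-f_i,-1)$ give $j$ consecutive mistakes.

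Replace $F$ by its intersection with $(\sum_if_i)^\perp$. This restores the invariant and decreases $\|P_Fu\|^2$ by $(\sum_iu^\top f_i)^2/j\le8/n$. The construction can therefore be performed $\lfloor n/16\rfloor+1$ times. □

## 4. Removing the definability assumption.

A general rule need not be inaccurate on any large neighborhood. For example, it may reduce the state modulo a lattice whose mesh shrinks with $\gamma$, so that short instances have a large effect on its predictions. To handle such rules, we limit the learner's control over the state that it reaches.

Consider the following *lattice game*, in which numbers $g_1,\dots,g_N>0$ are fixed in advance. In move $k$, an opponent announces a unit vector $e_k\in\mathbb R^d$ as a Borel function of the earlier replies. The player replies with $\xi_k\in\mathbb Z^d$ such that $e_k^\top\xi_k\ge g_k$. The *record* $Y_k$ lists the sums, over $\xi_1,\dots,\xi_k$, of all monomials of degrees $1,\dots,r$.

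A randomized strategy of the player is an *$(N,L,H)$-strategy* if there are functions $\pi_k$, independent of the opponent, such that against every opponent

$$\sum_{k=1}^N\|\xi_k\|^2\le L^2\ \text{ always},\qquad \Pr(Y_k=\omega)\le\pi_k(\omega),\qquad \sum_{k=1}^Ng_k^{-d}\sum_\omega\pi_{k-1}(\omega)\le H .$$

The inner sum is a Shtarkov sum [16]. It measures the effective number of records that the opponent can bring about. Appendix D proves the following reduction.

**LEMMA 4.1.** *For $n\ge2$ and $r\ge1$ there is $c>0$ with the following property. Suppose that an $(N,L,H)$-strategy exists and that*

$$\gamma\le c,\qquad N\gamma\le1,\qquad NH(\gamma L)^d\le c .$$

*Then every linear-threshold learner of order $r$ has $m(\gamma)\ge N$.*

### 4.1. Arbitrary rules of any order.

A strategy with only $d+1$ possible replies has few records, whatever the order.

**THEOREM 4.2.** *For $n\ge2$ and $r\ge1$ there is $c=c(n,r)>0$ such that every linear-threshold learner of order $r$ satisfies*

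$$m(\gamma)\ge c\,\gamma^{-(2n-2)/(3n+1)}\qquad\text{for all }\gamma\in(0,1].$$

*Proof.* Set $g_k=g=d^{-3/2}$. If some coordinate of $e_k$ is at least $g$, reply with the corresponding basis vector. Otherwise some coordinate is at most $-d^{-1/2}$. Reply with $(-1,\dots,-1)$, whose inner product with $e_k$ is at least $d^{-1/2}-(d-1)g=g$.

The record is determined by how often each reply has been used. Hence $Y_{k-1}$ lies in a fixed set of at most $N^d$ values, and we let $\pi_{k-1}$ be the indicator of that set. We may take $L=\sqrt{dN}$ and $H=CN^{d+1}$. Lemma 4.1 applies when $\gamma$ is small and $N^{3d/2+2}\gamma^d\le c$. □

### 4.2. Arbitrary rules of order two.

At order two, the record consists of $V=\sum_i\xi_i$ and $W=\sum_i\xi_i\xi_i^\top$. The player can make $W$ almost deterministic and $V$ almost random. The opponent then has little control over either.

**THEOREM 4.3.** *Let $0<\varepsilon<1$ and $n>(11/\varepsilon)^{15}$. There is $c=c(n,\varepsilon)>0$ such that every linear-threshold learner of order two satisfies*

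$$m(\gamma)\ge c\,\gamma^{-1+\varepsilon}\qquad\text{for all }\gamma\in(0,1].$$

The proof is in Appendix E; we have not optimized the dimension. The replies come in nearly orthogonal frames, so that $W$ advances by multiples of the identity. All but one of the vectors in a frame are nearly orthogonal to the opponent's announcements and can be given random signs. Such tangential moves are familiar from balancing games [9, 17].

The last vector of each frame lets the opponent add a drift to $V$. We mask the accumulated drift with occasional larger frames, whose own drift is masked by still larger ones.

## 5. Conclusions and open problems.

In every fixed dimension $n\ge3$, the best worst-case rate for definable learners of any fixed order $r\ge2$ is $\Theta(1/\gamma)$. The two sums maintained by the second-order Perceptron suffice to attain it. For arbitrary linear-threshold learners of order two, the optimal exponent of $1/\gamma$ tends to $1$ as $n$ grows.

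Two gaps remain. For arbitrary linear-threshold learners of order $r\ge3$, we have only placed the optimal exponent between $(2n-2)/(3n+1)$ and $1$. Also, Proposition 3.3 establishes the linear dependence on $n$ only for equivariant learners of order two, and only at $\gamma=1/n$. We do not know whether higher moments can reduce $n/\gamma$ to $\sqrt n/\gamma$.

## Appendix A. Proof of Theorem 2.1.

Put $p_k=A_k^{-1}v_k$ and $T_k=\operatorname{tr}A_0^{-1}-\operatorname{tr}A_k^{-1}$. Then $T_k\le n/a\le1/16$ and $T_m=n_a/a$. We prove by induction that

$$\|p_k\|\le\tfrac43\sqrt{T_k}\le\tfrac13. \tag{A.1}$$

This holds for $k=0$. For $k\ge1$, write $z=z_k$ and $\kappa=z^\top A_{k-1}^{-1}z$. The update gives

$$p_k=p_{k-1}+(1-p_{k-1}^\top z)A_k^{-1}z,\qquad A_k^{-1}z=\frac{A_{k-1}^{-1}z}{1+\kappa}.$$

Since the algorithm made a mistake,

$$p_{k-1}^\top A_k^{-1}z=\frac{v_{k-1}^\top A_{k-1}^{-2}z}{1+\kappa}\le0 .$$

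The Sherman–Morrison formula also gives

$$\|A_k^{-1}z\|^2\le\frac{\|A_{k-1}^{-1}z\|^2}{1+\kappa}=T_k-T_{k-1}.$$

By the induction hypothesis, $0\le1-p_{k-1}^\top z\le4/3$. Therefore $\|p_k\|^2\le\|p_{k-1}\|^2+\frac{16}9(T_k-T_{k-1})$, which proves (A.1).

The first bound follows from

$$\gamma m-D_\gamma(u;\mathcal S)\le u^\top v_m\le\|A_mu\|\,\|p_m\| .$$

Now let $u$ separate the sequence with margin $\gamma$, and put $S=u^\top v_m\ge\gamma m$. Since $M_mu=\sum_k(u^\top z_k)z_k$ has nonnegative coefficients, $\|M_mu\|\le S$. Hence $S\le(a+S)\|p_m\|$, and (A.1) yields $S\le\frac32a\|p_m\|\le2\sqrt{a\,n_a}$. Finally, use $a=16n$ and $n_a\le\min\{n,m/a\}$. □

## Appendix B. Proof of Lemma 3.2.

The adversary maintains an interval of candidates for $\theta_1$, initially $[-d^{-1/2},d^{-1/2}]$. The other coordinates of $\theta$ range over this initial interval throughout.

Suppose that the current interval has center $b$ and half-length $l$. Let $Z$ be the ball of radius $l/12$ around $\frac12(-b,1,0,\dots,0)$. It lies in the open unit ball. Choose $y$ so that the learner predicts $-y$ on at least half of $Z$. Draw $x$ uniformly from that part of $Z$, present $(x,y)$, and replace the interval by $b+y[l/2,l]$. Every remaining candidate satisfies

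$$y(1,\theta)^\top x\ge l/4-\sqrt2\,l/12\ge l/8 .$$

After $q$ steps, draw $\theta$ uniformly from the remaining box. This gives a margin $2\gamma_0$ that depends only on $n$ and $r$.

Fix a label sequence $y_1,\dots,y_q$. It determines the balls $Z_1,\dots,Z_q$ and the final box. On the event that these labels occur, the law of $(x_1,\dots,x_q,\theta)$ is at most $2^q$ times the uniform law on their product.

We claim that the map $(x_1,\dots,x_q)\mapsto\sum_i\phi(y_ix_i)$ has a Jacobian of rank $q$ at some point. Choose points successively in the open unit ball. As long as the Jacobian columns obtained so far span a proper subspace, the next point can be chosen to enlarge it. Otherwise a nontrivial linear combination of the components of $\phi$ would be constant. This proves the claim.

By analyticity, the Jacobian has rank $q$ almost everywhere. The map therefore sends absolutely continuous measures to absolutely continuous measures.

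Summing over the label sequences, we find that the law of $(s_q,\theta)$ is dominated by a finite measure $\nu$ with a density $p$. This measure does not depend on the learner. Choose $C_0$ with $\nu\{p>C_0\}\le1/2$, and let $G=\{p(s_q,\theta)\le C_0\}$. □

## Appendix C. Proof of Theorem 3.1.

We use the following facts [4, Chaps. 3, 4, and 6].

1. Definable sets are Borel. In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.
2. A point can be selected from each nonempty member of a definable family by a definable function of the parameters.
3. If $j<d$, the image of a definable subset of $\mathbb R^j$ under a definable map into $\mathbb R^d$ has volume zero.

The next lemma is a simple case of known tube estimates; see [19].

**LEMMA C.1.** *For a definable family of subsets $E$ of a fixed bounded set in $\mathbb R^j$, there is $C$ such that all members and all $\eta\in(0,1]$ satisfy*

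$$\operatorname{vol}(E+[-\eta,\eta]^j)\le\operatorname{vol}(E)+C\eta .$$

*Proof.* Thicken $E$ in one coordinate at a time. The intermediate sets form definable families, with $\eta$ as an additional parameter. Each meets every axis-parallel line in a bounded number of components. One thickening thus adds $O(\eta)$ to the length of each section in that direction. Apply Fubini's theorem. □

Let $0<\delta\le1/6$. Call a point $\theta$ of the unit ball *safe* for a classifier if the classifier is correct on all examples with

$$\|x\|\le\gamma/\delta,\qquad y(1,\theta)^\top x\ge2\gamma .$$

Any two safe points $\theta\ne\theta'$ are at distance less than $6\delta$. Indeed, put

$$x'=\frac{4\gamma(\theta-\theta')}{\|\theta-\theta'\|^2},\qquad x=\bigl(-\tfrac12(\theta+\theta')^\top x',\;x'\bigr).$$

Then $(1,\theta)^\top x=2\gamma$ and $(1,\theta')^\top x=-2\gamma$. If the distance were at least $6\delta$, we would have $\|x\|\le\sqrt2\|x'\|\le\gamma/\delta$, and the classifier would have to give $x$ both labels.

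Define

$$E=\bigl\{(s,\theta):\ \|s\|_\infty\le q+1,\ \ \theta\text{ is safe for }h(\alpha,k,s,\cdot)\text{ for some }k\in\mathbb R\bigr\}.$$

These sets form a definable family with parameters $\alpha,\gamma,\delta$. Select a safe point, whenever one exists, as a definable function of $(\alpha,\gamma,\delta,s,k)$. As $k$ varies, the selected points form a set $\Gamma$ of volume zero, because $d\ge2$. The section of $E$ at $s$ is contained in $\Gamma+[-6\delta,6\delta]^d$.

Lemma C.1, applied to the family of sets $\Gamma$, gives $\operatorname{vol}(E)\le C\delta$. A second application gives

$$\operatorname{vol}\bigl(E+[-\delta,\delta]^{q+d}\bigr)\le C_1\delta,$$

where $C_1$ is independent of $\alpha$, $\gamma$, and $\delta$.

Fix $\delta$ with $C_0C_1\delta<1/2$, and let $\gamma\le\min\{\gamma_0,\delta/2\}$. By Lemma 3.2, some outcome $(s_q,\theta)$ of the warm-up lies outside the thickened set. Continue from this outcome.

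As long as $\|s-s_q\|_\infty\le\delta$, the point $\theta$ is not safe for the current classifier. There is therefore a misclassified example of margin at least $\gamma$ and norm at most $\gamma/\delta$. Presenting it changes each coordinate of $s$ by at most $\gamma/\delta$. We obtain at least $\delta^2/\gamma$ further mistakes.

It remains to treat unit instances. Set $d=n-2\ge3$, and lift each $x$ in the open unit ball of $\mathbb R^{d+1}$ to $\tilde x=(x,\sqrt{1-\|x\|^2})$. Use targets proportional to $(1,\theta,0)$.

Replace $\phi$ by a sublist which, together with $1$, is a basis of the polynomial functions of degree at most $r$ on the sphere. Let $q$ be its length. The omitted moments are linear functions of $k$ and the retained ones. For either label $y$, the map $x\mapsto\phi(y\tilde x)$ is analytic. No nontrivial combination of its components is constant, since a polynomial that is constant on a hemisphere is constant on the sphere. These are the only properties of $\phi$ used in Appendix B, so Lemma 3.2 still holds.

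Let $p=(0,\dots,0,1)$. After $k_+$ positive and $k_-$ negative further mistakes with $\|x\|\le\gamma/\delta$, write the state as

$$s+k_+\phi(p)+k_-\phi(-p).$$

Here $s$ starts at $s_q$ and moves by at most $C\gamma/\delta$ per mistake. The prediction is a definable function of $(\alpha,k_+,k_-,s,x)$. Repeat the argument above with $(k_+,k_-)\in\mathbb R^2$ in place of $k$. The sets $\Gamma$ still have volume zero because $d\ge3$, and we obtain at least $\delta^2/(C\gamma)$ mistakes. □

## Appendix D. Proof of Lemma 4.1.

Assume $\gamma\le\min\{\gamma_0,1/4\}$ and perform the warm-up. Put $\rho=1/(4L)$. To a reply $\xi$, associate

$$z_\theta(\xi)=(2\gamma-\rho\,\theta^\top\xi,\ \rho\,\xi).$$

Then $(1,\theta)^\top z_\theta(\xi)=2\gamma$ and $\|z_\theta(\xi)\|\le2\gamma+2\rho\|\xi\|\le1$.

We simulate $N$ moves of the game, using randomness independent of the warm-up. Before move $k$, write the learner's weight vector as $w=(w_0,w')\in\mathbb R\times\mathbb R^d$. Let $e_k$ be the direction of $w_0\theta-w'$, or a fixed unit vector if this difference vanishes. Obtain $\xi_k$ from the strategy, and update the state and the mistake count as if $z_\theta(\xi_k)$ had been misclassified. We have

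$$w^\top z_\theta(\xi_k)\le2\gamma w_0-\rho g_k\|w_0\theta-w'\| .$$

Call move $k$ *blocked* if

$$w_0>0\quad\text{and}\quad\|\theta-w'/w_0\|<8\gamma L/g_k . \tag{D.1}$$

If the move is not blocked, then $w^\top z_\theta(\xi_k)\le0$, and the example $(-z_\theta(\xi_k),-1)$ is a genuine mistake. It therefore suffices to show that, with positive probability, no move is blocked.

Each component of $\phi(z_\theta(\xi))$ is a polynomial of degree at most $r$ in $\xi$. Hence the state before move $k$ has the form $s_q+F_k(Y_{k-1},\theta)$ for a fixed polynomial map $F_k$.

When $Y_{k-1}=\omega$, this state lies in a box $B_\omega$ that does not depend on $\theta$ and has volume at most $CN$. To verify this, consider its three kinds of coordinates.

- The coordinates of degree at least two have absolute value at most $q+\sum_i\|z_\theta(\xi_i)\|^2\le q+8N\gamma^2+8\rho^2L^2\le q+3$.
- The first coordinate of degree one has absolute value at most $q+N$.
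- The other coordinates of degree one are within $q$ of those of $\rho\sum_{i<k}\xi_i$, which is determined by $\omega$.

Let $E_{k,\omega}$ be the set of pairs $(s,\theta)$ for which $s+F_k(\omega,\theta)$ belongs to $B_\omega$ and produces a weight vector satisfying (D.1). The map

$$(s,\theta)\mapsto(s+F_k(\omega,\theta),\theta)$$

preserves volume. For each state in $B_\omega$, condition (D.1) confines $\theta$ to a ball of radius $8\gamma L/g_k$. Consequently,

$$\operatorname{vol}(E_{k,\omega})\le CN(\gamma L/g_k)^d .$$

Conditionally on the warm-up, the announcements $e_k$ define an opponent in the lattice game. Thus $Y_{k-1}=\omega$ has conditional probability at most $\pi_{k-1}(\omega)$. By Lemma 3.2,

$$\Pr(G\text{ and some move is blocked})\le C_0\sum_{k,\omega}\pi_{k-1}(\omega)\operatorname{vol}(E_{k,\omega})\le CNH(\gamma L)^d .$$

For a sufficiently small $c$, this is less than $1/2\le\Pr(G)$. □

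## Appendix E. Proof of Theorem 4.3.

Set

$$\Lambda=\lceil10/\varepsilon\rceil,\qquad b=\Lambda^7,\qquad Q=10d^3\Lambda^2 .$$

The assumption on $n$ implies $d\ge\Lambda^{15}$. In this appendix, constants depend only on $d$ and $\Lambda$, and matrix norms are operator norms.

**The schedule.** Take the complete $(\Lambda-1)$-ary tree of height $J$, whose leaves have height zero, and list its nodes in preorder. Each node contributes $b$ consecutive *rounds*, and each round consists of $d$ moves. A round of height $h$ has *mesh* $g=\Lambda^h$ and *length* $\ell=Qg$. For its moves we set $g_k=g$.

From one round to the next, the height drops by at most one. It can rise only after a round of height zero. The nodes of a subtree of height $h$ have total mesh

$$\sum_{j=0}^h(\Lambda-1)^j\Lambda^{h-j}\le\Lambda^{h+1}. \tag{E.1}$$

The total number of moves satisfies $(\Lambda-1)^J\le N\le C(\Lambda-1)^J$.

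**The strategy.** Define the *residual*

$$R=W-\Bigl(\sum_{\text{completed rounds }j}\ell_j^2\Bigr)I .$$

We maintain the invariant that $\|R\|\le\ell^2/d$ at the start of a round of length $\ell$. It holds initially, since $R=0$. At the start of the round, put $P=\ell^2I-R$. Then $P$ is positive definite and $\|P^{1/2}-\ell I\|\le\ell/d$.

Let $e$ be the announcement in the $i$th move of the round. Choose a unit vector $o_i$ orthogonal to $o_1,\dots,o_{i-1}$ as follows.

- If $i<d$, choose it also orthogonal to $P^{1/2}e$, by a fixed Borel rule, and multiply it by a fresh uniform sign.
- If $i=d$, choose its sign so that $e^\top P^{1/2}o_d\ge0$.

Reply with a point $\xi\in g\mathbb Z^d$ nearest to $P^{1/2}o_i+dg\,e$. The rounding error is at most $g\sqrt d/2$. With $\kappa=2d/Q$, we therefore have

$$e^\top\xi\ge g,\qquad\|\xi-P^{1/2}o_i\|\le\kappa\ell,\qquad\|\xi\|\le2\ell .$$

Since $\sum_iP^{1/2}o_io_i^\top P^{1/2}=P$, the residual after the round has norm at most

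$$d(4\kappa+\kappa^2)\ell^2\le5d\kappa\ell^2=\frac{\ell^2}{d\Lambda^2}.$$

The next round has length at least $\ell/\Lambda$, so the invariant is preserved. By (E.1), $\sum_k\|\xi_k\|\le C\Lambda^J$. We may thus take $L=C\Lambda^J$.

The increment of $V$ over the round can be written as $\ell\zeta+\beta$, where $\zeta=\sum_{i<d}o_i$ and $\|\beta\|\le\ell+d(\ell/d+\kappa\ell)\le3\ell$. Conditionally on the earlier rounds, for every $p\in\mathbb R^d$,

$$\|\zeta\|^2=d-1,\qquad\mathbb E\exp(p^\top\zeta)\le\exp(\|p\|^2/2). \tag{E.2}$$

Indeed, the random signs make $\exp\sum_{i\le j}\bigl(p^\top o_i-\frac12(p^\top o_i)^2\bigr)$ a supermartingale for $j<d$, and orthonormality gives $\sum_i(p^\top o_i)^2\le\|p\|^2$.

For the next two steps, fix a move in round $t$, of mesh $g$. Let $(V,W)$ be the record just before that move.

**The possible values of $W$.** Let $R_0$ be the residual at the end of the last completed round of height zero. If there is no such round, use the start of the game and $R_0=0$. The matrix $R_0$ has integer entries and norm at most $Q^2$.

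Since that time the heights have not increased. All subsequent replies therefore lie in $g\mathbb Z^d$, and all subsequent lengths are multiples of $g$. The current residual thus belongs to $R_0+g^2\mathbb Z^{d\times d}$. Its norm is at most $(1+4d)Q^2g^2$. It follows that $W$ belongs to a set of at most $C$ matrices, and this set does not depend on the opponent.

**The distribution of $V$.** Let $V_i$ be the sum of the replies through round $i$, with $V_0=0$. Set $\sigma_{t-1}^2=b\ell_t^2$. For $i=t-1,\dots,1$, define

$$\tau_i=\frac{\ell_i^2}{\sigma_i^2},\qquad\delta_i=\sqrt{\frac{\tau_i}d},\qquad\sigma_{i-1}^2=\frac{\sigma_i^2}{(1-\delta_i)(1-\tau_i)} .$$

Let $h_i$ be the height of round $i$, and let $h_i^*$ be the largest height among rounds $i,\dots,t$. We claim that

$$\sqrt{\tau_i}\le\Lambda^{h_i-h_i^*+1}/\sqrt b. \tag{E.3}$$

In particular $\tau_i\le\Lambda^{-5}$, so the recursion is well defined.

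We argue by backward induction. If (E.3) holds at all larger indices $j$, then $\sigma_{j-1}^2\ge\sigma_j^2+\ell_j^2$ at those indices. Hence

$$\sigma_i^2\ge b\ell_t^2+\sum_{i<j<t}\ell_j^2 .$$

Take a node of height $h_i^*$ that contains one of the rounds $i,\dots,t$. If round $t$ belongs to this node or to the next one, its height is at least $h_i^*-1$. Otherwise, all $b$ rounds of the next node lie strictly between $i$ and $t$, and have height at least $h_i^*-1$. In both cases $\sigma_i^2\ge bQ^2\Lambda^{2(h_i^*-1)}$, which proves (E.3).

The rounds with a given value $h_i^*=h$ are consecutive and have heights at most $h$. Their nodes thus lie in at most $\Lambda-1$ subtrees of height $h$. Summing (E.3) over these rounds and using (E.1), we obtain

$$\sum_{i:\,h_i^*=h}\sqrt{\tau_i}\le\sqrt b\,\Lambda^3=\Lambda^{13/2},\qquad\sum_{i:\,h_i^*=h}\tau_i^2\le\Lambda^{-15/2}\Lambda^{13/2}=\frac1\Lambda . \tag{E.4}$$

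Fix $v\in\mathbb Z^d$ and a round $i<t$. Write $p=V_{i-1}-v$, and drop the subscript from $\ell_i,\tau_i,\delta_i$. We have

$$\|p+\ell\zeta+\beta\|^2\ge(1-\delta)\|p+\ell\zeta\|^2-9\ell^2/\delta .$$

Expanding the square and applying (E.2) gives, conditionally on the earlier rounds,

$$\mathbb E\exp\Bigl(-\frac{\|V_i-v\|^2}{2\sigma_i^2}\Bigr)\le\exp\Bigl(\frac{9\tau}{2\delta}-\frac{(1-\delta)\tau(d-1)}2\Bigr)\exp\Bigl(-\frac{\|p\|^2}{2\sigma_{i-1}^2}\Bigr).$$

Let $f_\sigma$ be the density of the Gaussian law $N(0,\sigma^2I_d)$. The last inequality says that $\mathbb Ef_{\sigma_i}(V_i-v)\le e^{\mu_i}f_{\sigma_{i-1}}(V_{i-1}-v)$, where

$$\begin{aligned}
\mu_i&=\frac{9\tau}{2\delta}-\frac{(1-\delta)\tau(d-1)}2-\frac d2\ln(1-\delta)-\frac d2\ln(1-\tau)\\
&\le\frac92\sqrt{d\tau}+\frac\tau2+\frac{d\delta\tau}2+d\delta+\frac{d\tau^2}2\\
&\le6\sqrt{d\tau}+\frac{d\tau^2}2 .
\end{aligned}$$

Here we used $-\ln(1-\delta)\le2\delta$ and $-\ln(1-\tau)\le\tau+\tau^2$, both valid on $[0,1/2]$.

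There are at most $J+1$ values of $h_i^*$. By (E.4) and $d\ge\Lambda^{15}$,

$$\sum_{i<t}\mu_i\le7d(J+1)/\Lambda .$$

Since $\|V-V_{t-1}\|\le2d\ell_t$ and $\sigma_{t-1}=\sqrt b\,Qg$, we also have

$$\mathbf 1\{V=v\}\le Cg^df_{\sigma_{t-1}}(V_{t-1}-v).$$

Taking expectations and iterating the one-round inequality, we conclude that

$$\Pr(V=v)\le Cg^de^{7dJ/\Lambda}f_{\sigma_0}(v). \tag{E.5}$$

The right-hand side does not depend on the opponent. Because $\sigma_0\ge1$, we have $\sum_{v\in\mathbb Z^d}f_{\sigma_0}(v)\le2^d$.

**Choice of the height.** Define $\pi_{k-1}$ by the right-hand side of (E.5) when $W$ is one of its at most $C$ possible values, and by zero otherwise. The factor $g^d$ cancels $g_k^{-d}$. We therefore have an $(N,L,H)$-strategy with $H=CNe^{7dJ/\Lambda}$.

Put $B=\Lambda e^{8/\Lambda}$. Since $N\le C\Lambda^J$ and $\Lambda^{2/d}\le e^{1/\Lambda}$,

$$NH(\gamma L)^d\le C(\gamma B^J)^d .$$

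Fix a sufficiently small constant $c_1>0$. For $\gamma\le c_1$, take the largest $J$ with $B^J\le c_1/\gamma$. All conditions of Lemma 4.1 hold, and so

$$m(\gamma)\ge(\Lambda-1)^J\ge c\,\gamma^{-\ln(\Lambda-1)/\ln B}.$$

Finally, $\ln B\ge1$ implies

$$1-\frac{\ln(\Lambda-1)}{\ln B}\le\frac1{\Lambda-1}+\frac8\Lambda\le\frac{10}\Lambda\le\varepsilon .\qquad\square$$
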